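# Single-Server Private Information Retrieval with Side Information Under Arbitrary Demand Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies single-server Private Information Retrieval with Side Information (PIR-SI) when the user holds a uniformly random set of $M$ out of $K$ messages, and the message they want may depend on this set in any way. We ask what download can be guaranteed from the popularity profile alone, that is, from the overall request probabilities. We define an explicit function $L$ of the profile and show that, over a field of size at least $M+1$, an expected download of $(1+\varepsilon)L+O(\varepsilon^{-2}K\log K/M)$ messages always suffices for perfect privacy. If the top popularities do not decay too quickly (a condition that requires $M\le K/2$), some demand rule with the same profile forces a download of $L$. The worst-case download is thus $\Theta(\min\{K,K\log K/M\})$ for a Zipf profile with fixed exponent $s>1$ and $M\le K/2^{s+1}$. It is $\Theta(K\log K/M)$ for equally popular messages when $K^{\Omega(1)}\le M\le K/2$. We also consider rules under which the side information raises no request probability by more than a fixed factor $\rho>1$. For $K\gg M^9$, their worst-case download is $K\bigl(1-\frac{M}{M+1}\rho^{-1/M}\bigr)$, up to a bounded factor whose limiting value tends to $1$ as $\rho\to1$ or $\rho\to\infty$.

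## I. Introduction

In Private Information Retrieval (PIR), a user fetches one of $K$ messages while hiding its index. With one server, the whole dataset has to be downloaded [1], whereas replicated servers allow much higher rates [2]. Kadhe et al. [3] showed that side information also helps. A user who holds $M$ messages, whose indices the server does not know, needs exactly $\lceil K/(M+1)\rceil$ downloads under a uniform model. Related work treats unequal popularities without side information [4], partly known side information [5], imperfect privacy [6], and requests that are correlated over time [7].

Gomez-Leos and Heidarzadeh [8] pointed out that the result of [3] rests on two hypotheses: (i) the side information set is uniform, and (ii) the demand is uniform among the other messages. They argued that (i) is reasonable and (ii) is not. They replaced (ii) by giving each message a weight and drawing the demand in proportion to the weights of the messages not held. For this model they gave the Randomized Code Selection (RCS) scheme, which randomizes between the Partition-and-Code and MDS Code schemes of [3].

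In that model, the odds between two missing messages never depend on what the user holds. This excludes a user who wants a sequel only after obtaining the original, or who avoids a genre they already own. We therefore keep (i), drop (ii) altogether, and ask:

*If only the popularity of each message is fixed, how much is uniformly random side information guaranteed to be worth?*

To our knowledge, this question has not been considered. The only guarantee we know for general rules is the download $K-M$ of the MDS Code scheme. Applied to a general rule, the RCS construction reduces to that scheme as soon as one pair of demand and side information is impossible.

Theorem 1 determines the worst-case download up to a factor $1+\varepsilon$ and an additive $O(\varepsilon^{-2}K\log K/M)$. Its upper bound holds for all profiles, and its lower bound holds under a decay condition on the $M+1$ largest popularities. Two consequences stand out. For a Zipf profile with exponent above $1$ and $M=o(K)$, a download of $o(K)$ is guaranteed exactly when $M/\log K\to\infty$. Also, for $K^{\Omega(1)}\le M\le K/2$, dependence can cost a factor of order $\log K$ even when all messages are equally popular. Theorem 2 expresses the cost in terms of the strength of the dependence, and is informative when $K\gg M^9$.

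Our schemes use MDS codes inside blocks of messages, as in partial clique covers [9] and multi-message PIR-SI [10], [11]. The new step is to couple random blocks with the side information of every possible demand, in a way that keeps privacy exact. The analysis uses an inequality of Talagrand [12], the Kruskal–Katona theorem [13], and a random greedy packing in the spirit of [14], with equalizing coin flips as in [15]. The converse adapts the acyclic-set argument of [16], [3].

## II. Problem Setup

We write $[i]=\{1,\dots,i\}$ and $[i:j]=\{i,\dots,j\}$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

Let $1\le M\le K-1$. The server stores independent uniform vectors $\mathbf X_1,\dots,\mathbf X_K$ over $\mathbb F_q$, each of entropy $B$, where $q\ge M+1$. The side information index set $\mathbf S$ is a uniform $M$-subset of $[K]$.

A *demand rule* $P$ is any conditional law of the demand index $\mathbf W$ given $\mathbf S$ with $\mathbf W\notin\mathbf S$. Both parties know it. Its *popularity profile* is $\pi_i=\mathbb P(\mathbf W=i)$. We assume $\pi_1\ge\dots\ge\pi_K>0$ and put $\tau_i=\pi_i+\dots+\pi_K$. Its *lift* is
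$$\max_{i,S}\ \mathbb P(\mathbf W=i\mid \mathbf S=S)/\pi_i .$$
Let $\mu_i$ be the law of $\mathbf S$ given $\mathbf W=i$. By Bayes' rule, a rule with lift at most $\rho$ satisfies
$$\mu_i(S)\binom KM\le\min\{1/\pi_i,\ \rho\}.\tag{1}$$

The user sends a discrete query $\mathbf Q$, which is a random function of $(\mathbf W,\mathbf S)$. The triple $(\mathbf W,\mathbf S,\mathbf Q)$ is independent of the messages. The answer $\mathbf A$ is a function of $\mathbf Q$ and the messages. There are two requirements.

1. *Decodability:* the user recovers $\mathbf X_{\mathbf W}$ without error from $\mathbf A$, $\mathbf Q$ and $\mathbf X_{\mathbf S}$.
2. *Privacy:* $\mathbf Q$ is independent of $\mathbf W$.

The *download* is $H(\mathbf A\mid\mathbf Q)/B$, which is at most the expected number of coded combinations sent. Let $D(P)$ be its infimum over all protocols, so that $1/D(P)$ is the capacity. Clearly $1\le D(P)\le K$. Let $D^*(\pi)$ be the supremum of $D(P)$ over all rules with profile $\pi$.

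The probability that $\mathbf S$ misses a given set of $g$ messages is $h(g)=\binom{K-g}{M}/\binom KM$. For $0<t\le1$, define
$$\gamma(t)=\max\{g: h(g)\ge t\}\le K-M .$$
For $g\le K-M$ we have $(1-\frac g{K-M})^M\le h(g)\le(1-\frac gK)^M$ and $h(g+1)\le e^{-M/K}h(g)$. Therefore
$$(K-M)(1-t^{1/M})-1\le\gamma(t)\le K(1-t^{1/M})\le \tfrac KM\ln\tfrac1t,\tag{2}$$
$$\gamma(t/\kappa)\le\gamma(t)+\bigl\lceil \tfrac KM\ln\kappa\bigr\rceil\qquad(\kappa\ge1).\tag{3}$$

## III. A Motivating Example

First let $K=6$ and $M=1$, and suppose the user always wants the cyclic successor of the message they hold. All messages are equally popular. Privacy forces every answer to reveal $X_2$ given $X_1$, then $X_3$ given $X_2$, and so on. The download is thus $5$, compared with $3$ in the model of [3]. Popularity alone does not determine the capacity.

Now let $K=12$ and $M=5$. The user draws a uniform index outside $S$. If the draw is $1$ and $2\notin S$, they ask for $2$ instead. Some pairs $(W,S)$ are now impossible, so the RCS construction downloads $K-M=7$ combinations.

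To do better, split $[12]$ uniformly into two blocks of size $6$. Let $C_i$ be the other five members of the block of $i$. Define a virtual side information set $S_i$ by modifying $C_i$ as follows.

- For $i\ge3$, let $S_i=C_i$.
- For $i=1$, if $2\notin C_1$, replace a random member of $C_1$ by $2$.
- For $i=2$, if $1\in C_2$, then with probability $6/17$ replace $1$ by a random member of the other block.

Each $S_i$ has law $\mu_i$. For instance, $\mathbb P(1\in S_2)=\frac5{11}\cdot\frac{11}{17}=\frac5{17}$, as Bayes' rule requires. Also $|C_i\setminus S_i|\le1$ always.

A user with demand $i$ and side information $S$ samples the partition conditionally on $S_i=S$, and requests two MDS-coded combinations of each block. The partition is uniform whatever $i$ is, and the user's block contains at most two unknown messages. The download is $4$. The main task below is to show that such couplings exist for every rule.

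## IV. Main Results

Define
$$L(\pi)=\min_{i\in[K]}\ \{K-i+\gamma(\tau_i)\}.$$

**Theorem 1.** *For all $K$, $M$ and $0<\varepsilon\le1/2$, every demand rule with profile $\pi$ satisfies*
$$D(P)\le(1+\varepsilon)L(\pi)+O\!\left(\frac{K\ln K}{\varepsilon^2M}\right).$$
*Conversely, if*
$$\pi_{k+1}\ge(2M/K)^k\,\pi_1\quad\text{for all }k\in[M],\tag{4}$$
*then some demand rule with profile $\pi$ satisfies $D(P)\ge L(\pi)$.*

The formula for $L$ has a direct meaning. The $K-i$ rarest messages are downloaded uncoded. The remaining cost is the size of the largest set that $\mathbf S$ misses with probability at least $\tau_i$.

**Corollary 1.** *As $K\to\infty$, the following hold, with constants that may depend on the fixed parameters $\xi$, $s$ and $\beta$.*

*(a) If (4) holds and $M\ge K^\xi$ with $\xi>0$, then $D^*(\pi)=\Theta(L(\pi))$. For equal popularities and $K^\xi\le M\le K/2$, this is $\Theta(K\ln K/M)$.*

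*(b) If $\pi_i\propto i^{-s}$ with $s>1$, and $M\le K/2^{s+1}$, then $D^*(\pi)=\Theta(\min\{K,K\ln K/M\})$.*

*(c) If $\pi_i\propto e^{-i^\beta}$ with $0<\beta\le1$, and $\ln K\ll M\ll K$, then $D^*(\pi)=(1+o(1))K(1-e^{-K^\beta/M})$.*

Theorem 1 gives no saving when $M=O(\log K)$, and part (b) shows that none is possible in general. Savings return once the lift is bounded.

**Theorem 2.** *Let $\rho>1$ and $\psi=1-\frac M{M+1}\rho^{-1/M}$. For all $K$ and $M$, every demand rule with lift at most $\rho$ satisfies*
$$D(P)\le c(\rho)\,\psi K+O(M^2K^{2/3}),$$
*where $c(\rho)=\rho$ for $\rho\le2$, and $c(\rho)=1+O((\ln\rho)^{-1/4})$ for $\rho>2$. Conversely, let $f=\lfloor M\rho/(\rho-1)\rfloor+1$. If $K\ge f$, then some rule with lift at most $\rho$ satisfies $D(P)\ge\psi K-3f$.*

**Remark 1.** Since $\psi\ge1/(M+1)$, both error terms are $o(\psi K)$ when $\rho$ is fixed and $K\gg M^9$. The factor $c(\rho)$ is bounded, does not depend on $M$, and tends to $1$ at both ends of the range of $\rho$. For fixed $\rho$ and large $M$, we have $\psi K\approx(1+\ln\rho)K/M$. So, up to the factor $c(\rho)$, each additional nat of $\ln\rho$ costs $K/M$ messages.

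**Remark 2.** We do not determine the leading constants in Corollary 1(a) and (b), or whether $c(\rho)$ can be replaced by $1$. For equal popularities and $M=K^{o(1)}$, we prove only that $D^*$ is $\Omega(K\ln M/M)$ and $O(K\ln K/M)$. The schemes are not claimed to be computationally efficient.

## V. Proof of Theorem 1

The lemmas are proved in the Appendix. We use the following standard form of the max-flow min-cut theorem.

**Flow fact.** Let $\mu,\nu$ be nonnegative weights on finite sets $\mathcal X,\mathcal Y$, and call some pairs in $\mathcal X\times\mathcal Y$ admissible. Let $N(\mathcal A)$ be the set of admissible partners of $\mathcal A\subseteq\mathcal X$. Suppose $\mu(\mathcal A)\le\nu(N(\mathcal A))+\eta$ for all $\mathcal A$. Then there is a weight $\varphi\ge0$ on admissible pairs, with marginals at most $\mu$ and $\nu$, whose total is at least $\mu(\mathcal X)-\eta$. If $\mu$ and $\nu$ are probability laws, $\varphi$ extends to a coupling that is admissible with probability at least $1-\eta$.

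### A. Converse Proof

**Lemma 1.** *For every rule and every linear order on $[K]$,*
$$D(P)\ge\sum_{i\in[K]}\mathbb P(\text{all members of }\mathbf S\text{ precede }i\mid\mathbf W=i).$$

Write $L=L(\pi)$, and note that $L\le\gamma(\tau_K)\le K-M$. Put $G_i=\{i\}$ for $i\le K-L$, and $G_i=[K-L+1:i]$ for $i>K-L$.

**Lemma 2.** *If (4) holds, there is a rule with profile $\pi$ under which $\mathbf S\cap G_{\mathbf W}=\emptyset$ always.*

Take this rule and the order $1,\dots,K-L,\ K,K-1,\dots,K-L+1$. If $\mathbf W>K-L$, then all members of $\mathbf S$ precede $\mathbf W$. Lemma 1 gives $D(P)\ge L$.

### B. Achievability Scheme

A *plan* with integer parameter $d\ge0$ is a random tuple $(\mathcal J,F,S_1,\dots,S_K)$. Here $\mathcal J$ is a collection of subsets of $[K]$, called blocks, each of size at most $M+1$, and $F\subseteq[K]$. We require:

- **(P1)** Each $S_i$ has law $\mu_i$.
- **(P2)** Each $i\notin F$ lies in a block $J\in\mathcal J$ with $|J\setminus(S_i\cup\{i\})|\le d$.

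Fix distinct $\omega_1,\dots,\omega_{M+1}\in\mathbb F_q$. A plan defines the following protocol.

*Step 1:* A user with demand $i$ and side information $S$ samples $(\mathcal J,F)$ from its conditional law given $S_i=S$, and sends it.

*Step 2:* The server returns $X_j$ for each $j\in F$. For each block $\{j_1<\dots<j_r\}$, it also returns $\sum_{l=1}^r\omega_l^uX_{j_l}$ for $u=0,\dots,d$.

*Step 3:* If $i\in F$, the user reads off $X_i$. Otherwise they subtract the known messages from the combinations of a block that satisfies (P2), and solve for the rest.

### C. Proof of Decodability and Privacy

At most $d+1$ unknowns remain in Step 3. Any $d+1$ or fewer columns of a Vandermonde matrix with $d+1$ rows and distinct nodes are independent, so the user decodes. By (P1),
$$\mathbb P(\mathbf Q=Q\mid\mathbf W=i)=\sum_S\mu_i(S)\,\mathbb P((\mathcal J,F)=Q\mid S_i=S)=\mathbb P((\mathcal J,F)=Q).$$
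This does not depend on $i$, which proves privacy. Hence every plan gives
$$D(P)\le(d+1)\,\mathbb E|\mathcal J|+\mathbb E|F|.\tag{5}$$

### D. Proof of Achievable Rate

For a set $C$ and a family $\mathcal A$, let $\delta(C,\mathcal A)=\min_{S\in\mathcal A}|C\setminus S|$. The next lemma says that a large family nearly covers a random block.

**Lemma 3.** *Let $0<\varepsilon\le1/10$, $0\le m\le\varepsilon M$ and $0<t\le 1$. Let $\mathcal A$ be a family of at least $t\binom KM$ $M$-subsets of $[K]\setminus\{i\}$, and let $C$ be a uniform $m$-subset of $[K]\setminus\{i\}$. For every $u>0$,*
$$\mathbb P\Bigl(\delta(C,\mathcal A)>(1+3\varepsilon)\frac{m\,\gamma(t)}{K-1}+u\Bigr)\le4e^{-\varepsilon u}.$$

Fix $\varepsilon\le1/10$, and let $i^*$ attain the minimum defining $L$. Set
$$m=\lfloor\varepsilon M\rfloor,\qquad g=\gamma(\tau_{i^*}/K^2),\qquad d=\Bigl\lfloor(1+3\varepsilon)\frac{mg}{K-1}+\frac{\ln 4K}{\varepsilon}\Bigr\rfloor .$$

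Cover a cycle of $K$ positions by $N=\lceil K/(m+1)\rceil$ intervals of length $m+1$, and assign to each position one interval containing it. Place the indices in the positions uniformly at random. The intervals then give the blocks. Let $C_i$ consist of the other members of the block assigned to the position of $i$. It is a uniform $m$-subset of $[K]\setminus\{i\}$.

Let $i\le i^*$, so that $\pi_i\ge\tau_{i^*}/K$. If $\mu_i(\mathcal A)>1/K$, then (1) gives $|\mathcal A|\ge(\tau_{i^*}/K^2)\binom KM$. Lemma 3 then gives $\mathbb P(\delta(C_i,\mathcal A)>d)\le1/K$. So every family satisfies
$$\mu_i(\mathcal A)\le\mathbb P(\delta(C_i,\mathcal A)\le d)+1/K .$$
By the flow fact, $C_i$ can be coupled with $S_i\sim\mu_i$ so that $\mathbb P(|C_i\setminus S_i|>d)\le1/K$. Given the placement, draw each such $S_i$ from this coupling. For $i>i^*$, draw $S_i\sim\mu_i$ independently.

Let $F$ consist of all $i>i^*$ and all $i\le i^*$ with $|C_i\setminus S_i|>d$. This is a plan with $\mathbb E|F|\le K-i^*+1$. From $N\le(K+m)/(m+1)$ we get
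$$\frac{Nm}{K-1}\le\frac m{m+1}+\frac m{K-1}\le1+\varepsilon,\qquad N\le\frac{2K}{\varepsilon M}.$$
Thus (5) yields
$$D(P)\le(1+5\varepsilon)g+\frac{2K}{\varepsilon M}\Bigl(1+\frac{\ln4K}\varepsilon\Bigr)+K-i^*+1 .$$
By (3), $g\le\gamma(\tau_{i^*})+\lceil2(K/M)\ln K\rceil$. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ∎

## VI. Proof of Theorem 2

### A. Converse Proof

The choice of $f$ gives $f\ge M+1$ and $f/(f-M)<\rho$. Since $K\ge f$, we have $h(1)>1/\rho$. So $g=\gamma(1/\rho)-1$ is nonnegative, and $K'=K-g\ge M+1$. Choose $\zeta\in(0,1)$ with $f\le(1-\zeta)\rho(f-M)$.

Consider the following rule. If $S\subseteq[K']$, then with probability $\zeta$ the demand is uniform on $[K]\setminus S$. In all other cases it is uniform on $[f]\setminus S$. (The indices need not be sorted by popularity here.)

For $i\le f$, symmetry gives $\pi_i\ge(1-\zeta)/f$, while $\mathbb P(\mathbf W=i\mid \mathbf S)\le1/(f-M)$. For $i>f$, the law $\mu_i$ is uniform on the $M$-subsets of $[K']\setminus\{i\}$. There are at least $h(g+1)\binom KM\ge\binom KM/\rho$ of these. So the lift is at most $\rho$.

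Apply Lemma 1 with the natural order, discarding the terms with $i\le f$:
$$D(P)\ge g+\sum_{i=1}^{K'}\frac{\binom{i-1}M}{\binom{K'-1}M}-f=g+\frac{K-g}{M+1}-f .$$
By (2), $g\ge K(1-\rho^{-1/M})-M-2$. Hence $D(P)\ge\psi K-M-2-f\ge\psi K-3f$.

### B. Achievability Scheme

Section V sent uncoded every index that its block failed to serve. This required a small failure probability, and caused the logarithmic term. The next lemma tolerates a constant failure probability by moving unserved indices into new blocks.

**Lemma 4.** *Let $0\le m\le M$, $d\ge0$ and $1/2\le\sigma\le1$. Suppose that, for every $i$ and every family $\mathcal A$ of $M$-subsets of $[K]\setminus\{i\}$,*
$$\sigma\mu_i(\mathcal A)\le\mathbb P(\delta(C,\mathcal A)\le d),\tag{6}$$
*where $C$ is a uniform $m$-subset of $[K]\setminus\{i\}$. Then*
$$D(P)\le\frac{(d+1)K}{\sigma(m+1)}+O(M^2K^{2/3}).$$

### C. Proof of Achievable Rate

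Write $a=|\mathcal A|/\binom KM$, so that $\mu_i(\mathcal A)\le\rho a$ by (1).

If $\rho\le2$, take $m=M$, $d=0$ and $\sigma=1/\rho$. Then (6) holds because $\mathbb P(C\in\mathcal A)\ge a$. The main term in Lemma 4 is $\rho K/(M+1)\le\rho\psi K$.

If $\rho>2$, put $b=\ln\rho$ and $\varepsilon=\min\{1/10,b^{-1/4}\}$. Take
$$m=\lfloor\varepsilon M\rfloor,\quad\sigma=1-\varepsilon,\quad t=\rho^{-1/(1-\varepsilon)},\quad d=\Bigl\lfloor(1+3\varepsilon)\frac{m\gamma(t)}{K-1}+\frac{\ln(4/\varepsilon)}\varepsilon\Bigr\rfloor .$$
When $a\ge t$, Lemma 3 shows that the right side of (6) is at least $\sigma$.

When $0<a<t$, we use Lovász's form of the Kruskal–Katona theorem [13]:

> If $|\mathcal A|\ge\binom xM$ for a real $x\ge M$, then for each $j\le M$ at least $\binom xj$ sets of size $j$ are contained in members of $\mathcal A$.

Choose $x\le K-1$ with $|\mathcal A|=\binom xM$. The ratios $(x-j)/(K-1-j)$ do not increase with $j$. So, as in [17],
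$$\mathbb P(\delta(C,\mathcal A)=0)\ge\prod_{j<m}\frac{x-j}{K-1-j}\ge a^{m/M}\ge a^\varepsilon\ge\rho a .$$
Thus (6) holds in both cases.

By (2) and Bernoulli's inequality, $\gamma(t)\le K(1-\rho^{-1/M})/(1-\varepsilon)\le K\psi/(1-\varepsilon)$. Also $mK\le(m+1)(K-1)$. Therefore
$$\frac{d+1}{\sigma(m+1)}\le(1+O(\varepsilon))\psi+O\Bigl(\frac{\ln(1/\varepsilon)}{\varepsilon^2M}\Bigr).\tag{7}$$

If $b/M\ge\ln(1/\varepsilon)$, then $\psi\ge1-\varepsilon$, and the bound $D(P)\le K$ already suffices. Otherwise, concavity gives
$$\psi\ge1-e^{-b/M}\ge\frac{(1-\varepsilon)b}{M\ln(1/\varepsilon)} .$$
Since $1/b=O(\varepsilon^4)$, the last term of (7) is then $O(\varepsilon^2\ln^2(1/\varepsilon))\psi=O(\varepsilon)\psi$. As $\varepsilon\le b^{-1/4}$, Lemma 4 completes the proof. ∎

## VII. Evaluation for Common Popularity Profiles

This section proves Corollary 1. Condition (4) implies $M\le K/2$. It holds for equal popularities when $M\le K/2$. It holds in (b) because $(k+1)^{-s}\ge2^{-sk}$, and in (c) because $\pi_{k+1}/\pi_1\ge e^{-k}$.

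*(a)* If $K-i+1\ge K/\sqrt M$, then $K-i\ge K\ln M/M-1$. Otherwise $\tau_i\le(K-i+1)/K<M^{-1/2}$, and (2) gives $\gamma(\tau_i)\ge K\ln M/(8M)-1$. So for every profile and every $M\le K/2$,
$$L\ge\frac{K\ln M}{8M}-1 .$$
For $M\ge K^\xi$, the additive term in Theorem 1 is therefore $O(L)$. For equal popularities, we also have $L\le\gamma(1/K)\le K\ln K/M$.

*(b)* We have $L\le\gamma(\pi_K)=O(K\ln K/M)$ and $D^*\le K$. For $i\le K/2$, we have $K-i\ge K/2$. For $i>K/2$, we have $\tau_i=O(K^{1-s})$, and (2) gives $\gamma(\tau_i)=\Omega(\min\{K,K\ln K/M\})$.

*(c)* Put $y=K^\beta/M$ and $\Delta=K\ln K/M$, so that $\Delta=o(K(1-e^{-y}))$. Since $\ln(1/\tau_i)=i^\beta+O(\ln K)$, (2) and (3) give $L\le\gamma(\tau_K)\le K(1-e^{-y})+O(\Delta)$. They also give
$$\gamma(\tau_i)\ge(K-M)(1-e^{-yi/K})-O(\Delta)\ge(K-M)\tfrac iK(1-e^{-y})-O(\Delta),$$
where we used $i^\beta/M\ge yi/K$ and concavity. Adding $K-i$ shows that $L\ge(K-M)(1-e^{-y})-O(\Delta)$. Now apply Theorem 1 with $\varepsilon\to0$ sufficiently slowly. ∎

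## Appendix

### A. Proof of Lemma 1

For a query value $Q$, let $I(Q)$ be the set of $i$ for which $X_i$ is determined by the answer to $Q$ and the messages preceding $i$. The answer is a function of the independent messages. So the chain rule for $I(\mathbf A;\mathbf X_{[K]}\mid\mathbf Q=Q)$, taken in the given order, yields $H(\mathbf A\mid\mathbf Q=Q)\ge|I(Q)|B$.

By privacy, $\mathbb P(i\in I(\mathbf Q))=\mathbb P(i\in I(\mathbf Q)\mid\mathbf W=i)$. By decodability, this is at least the conditional probability that all of $\mathbf S$ precedes $i$. Summing over $i$ proves the lemma. ∎

### B. Proof of Lemma 2

Note that $i\in G_i$, so the condition $\mathbf S\cap G_{\mathbf W}=\emptyset$ ensures $\mathbf W\notin\mathbf S$. By the flow fact, it suffices to show that, for each $U\subseteq[K]$, the event
$$E=\{\mathbf S\text{ meets }G_i\text{ for all }i\in U\}$$
has probability at most $1-\pi(U)$.

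Let $U_0=U\cap[K-L]$ and $k=|U_0|$. If $U=U_0$, put $\tau=0$. Otherwise put $j=\min(U\setminus U_0)$ and $\tau=\tau_j$. In both cases, $\pi(U)\le\tau+\pi_1+\dots+\pi_k$.

The event $E$ is impossible if $k>M$, or if $k=M$ and $U\ne U_0$. We exclude these cases. Otherwise $E$ requires $U_0\subseteq\mathbf S$, which has probability at most $(M/K)^k$. If $U\neq U_0$, it also requires $\mathbf S\cap G_j\ne\emptyset$. By the definition of $L$, we have $|G_j|=j-K+L\le\gamma(\tau_j)$. So $\mathbf S$ misses $G_j$ with probability at least $\tau$, and conditioning on $U_0\subseteq\mathbf S$ can only increase this probability. Hence
$$\mathbb P(E)\le(M/K)^k(1-\tau).$$

This settles $k=0$. For $k\ge1$, either $\tau=0$ or $k+1\le M\le K-L<j$. In both cases $1-\tau\ge\pi_1+\dots+\pi_{k+1}$. By (4) and $k+1\le2^k$,
$$\frac{1-\pi(U)}{1-\tau}\ge\frac{\pi_{k+1}}{\pi_1+\dots+\pi_{k+1}}\ge\frac{\pi_{k+1}}{(k+1)\pi_1}\ge\Bigl(\frac MK\Bigr)^k.\qquad∎$$

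### C. Proof of Lemma 3

Let $\mathbb P_p$ be the law of a random subset that contains each element independently with probability $p$. We use the following case of [12, Theorem 2.3.4].

> Let $0<\theta<p<1$ and $\varepsilon,\alpha>0$ satisfy
> $$1+\theta(e^\varepsilon-1)\le(1-p+pe^{-\varepsilon/\alpha})^{-\alpha}.\tag{8}$$
> If $\mathcal D$ is a nonempty down-closed family and $C'\sim\mathbb P_\theta$, then $\mathbb E\,e^{\varepsilon\delta(C',\mathcal D)}\le\mathbb P_p(\mathcal D)^{-\alpha}$.

We need it with $\alpha<1$, so we recall its proof by induction on the ground set. The case of an empty ground set is trivial. Let $\mathcal D_0\supseteq\mathcal D_1$ be the sections of $\mathcal D$ without and with the last element. Put $w=\mathbb P_p(\mathcal D_1)/\mathbb P_p(\mathcal D_0)$ and $y=\min\{e^\varepsilon,w^{-\alpha}\}$.

If the last element is not in $C'$, the distance is $\delta(\cdot,\mathcal D_0)$. Otherwise it is at most both $\delta(\cdot,\mathcal D_1)$ and $1+\delta(\cdot,\mathcal D_0)$. So the expectation is at most $\mathbb P_p(\mathcal D_0)^{-\alpha}(1-\theta+\theta y)$. The function $(1-p+py^{-1/\alpha})^{-\alpha}$ is increasing and concave in $y$, since its derivative is $p((1-p)y^{1/\alpha}+p)^{-\alpha-1}$. It dominates $1-\theta+\theta y$ at $y=1$ and at $y=e^\varepsilon$, and hence in between. Thus
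$$1-\theta+\theta y\le(1-p+pw)^{-\alpha}=(\mathbb P_p(\mathcal D_0)/\mathbb P_p(\mathcal D))^\alpha,$$
which closes the induction.

We now prove the lemma. Assume $m\ge1$, since $m=0$ is trivial. Put $n=K-1$, $\theta=m/n\le\varepsilon$ and $g=\min\{\gamma(t),n-M\}$. Then $|\mathcal A|\ge\binom{n-g}M$. Indeed, either $g=n-M$ and $\mathcal A$ is nonempty, or $h(g+1)<t$.

Let $C'\sim\mathbb P_\theta$ on $[K]\setminus\{i\}$. We claim that
$$\mathbb E\,e^{\varepsilon\delta(C',\mathcal A)}\le2e^{\varepsilon(1+3\varepsilon)\theta g}.\tag{9}$$
A binomial variable with integer mean has that mean as a median [18], so $\mathbb P(|C'|\ge m)\ge1/2$. Since $\delta$ is monotone in its first argument, (9) holds for $C$ with $4$ in place of $2$. Markov's inequality then gives the lemma.

It remains to prove (9). If $g=n-M$, fix $S\in\mathcal A$. Then $\delta(C',\mathcal A)\le|C'\setminus S|\sim\mathrm{Bin}(g,\theta)$, and (9) follows from $e^\varepsilon-1\le\varepsilon+\varepsilon^2$.

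Otherwise put $p=M/(n-g)<1$ and $\ell=-\ln(1-p)$, so that $\ell\ge p\ge\theta/\varepsilon$. Let $\mathcal D$ be the down-closure of $\mathcal A$, and note that $\delta(\cdot,\mathcal D)=\delta(\cdot,\mathcal A)$. By the Kruskal–Katona theorem and the same median property,
$$\mathbb P_p(\mathcal D)\ge\sum_{j\le M}\binom{n-g}jp^j(1-p)^{n-j}\ge\tfrac12e^{-\ell g}.$$
Take $\alpha=\varepsilon(1+3\varepsilon)\theta/\ell\le1$ and $z=e^{-\varepsilon/\alpha}$. Since $\theta\le\varepsilon\le1/10$,
$$\frac z{1-p}=\exp\Bigl(\ell-\frac{\ell}{(1+3\varepsilon)\theta}\Bigr)\le e^{-\ell/(2\theta)}\le e^{-1/(2\varepsilon)}\le\varepsilon .$$
Hence $1-p+pz\le(1-p)(1+\varepsilon p)\le e^{-(1-\varepsilon)\ell}$. The right side of (8) is therefore at least
$$e^{\varepsilon(1+3\varepsilon)(1-\varepsilon)\theta}\ge e^{\theta(\varepsilon+\varepsilon^2)}\ge1+\theta(e^\varepsilon-1).$$
So (8) holds, and the expectation in (9) is at most $(2e^{\ell g})^\alpha$. This proves (9). ∎

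### D. Proof of Lemma 4

If $d\ge m$ or $K<(6m)^3$, downloading everything proves the bound. Assume otherwise, and put
$$V=\binom{K-1}m,\qquad e^T=\frac{K^{1/3}}m,\qquad\eta=\frac{33m^3e^T}K=\frac{33m^2}{K^{2/3}}<1 .$$
By (6) and the flow fact, there are weights $\varphi_i(C,S)\ge0$, supported on pairs with $|C\setminus S|\le d$, such that
$$\sum_C\varphi_i(C,S)=\sigma\mu_i(S),\qquad a_i(C):=V\sum_S\varphi_i(C,S)\le1 .$$
In particular, $a_i$ has mean $\sigma$ over a uniform $C$.

*The process.* We run a Markov jump process $R_t\subseteq[K]$ for $0\le t\le T$, starting from $R_0=[K]$. For $i\in R_t$, define
$$r(t)=\frac{e^{mt}}{\sigma V},\qquad Y_i=r(t)\sum_{C\subseteq R_t\setminus\{i\},\ |C|=m}a_i(C).$$
Call the state *regular* if $|R_t|\le(1+1/m)Ke^{-t}$. In a regular state, two kinds of event occur.

- Each $(m+1)$-subset $J\subseteq R_t$ is selected at rate $r(t)$ and added to $\mathcal J$. Each $i\in J$ is then independently *served* with probability $a_i(J\setminus\{i\})/\max\{1,Y_i\}$.
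- Each $i\in R_t$ is *dropped* at rate $\max\{0,1-Y_i\}$.

In an irregular state, no block is selected and each $i\in R_t$ is dropped at rate $1$. Served and dropped indices leave $R_t$. In every state, each remaining index leaves at rate exactly $1$. So $\mathbb P(i\in R_t)=e^{-t}$.

*Near-independence.* Two given indices can leave together only in a regular state. They do so at rate at most
$$r(t)\binom{|R_t|-2}{m-1}\le\frac{e^{mt}m}{\sigma(K-1)}\Bigl(\frac{|R_t|}K\Bigr)^{m-1}\le\frac{11me^t}K .$$
A set $U$ with $|U|\le2m+1$ contains at most $3m^2$ pairs. While $U\subseteq R_t$, the rate at which it loses a member therefore lies between $|U|-33m^3e^t/K$ and $|U|$, by Bonferroni's inequalities. Integrating gives
$$e^{-|U|t}\le\mathbb P(U\subseteq R_t)\le e^{\eta-|U|t}.\tag{10}$$

*Few indices are dropped.* Let $\chi_i$ be the indicator of $i\in R_t$. By (10), $\mathbb E[\chi_iY_i]\ge e^{-t}$. For independent uniform $m$-subsets $C,C'$ of $[K]\setminus\{i\}$, (10) also gives
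$$\mathbb E[\chi_iY_i^2]\le e^{\eta-t}\sigma^{-2}\,\mathbb E\bigl[a_i(C)a_i(C')e^{t|C\cap C'|}\bigr]\le e^{\eta-t}\Bigl(1+\sigma^{-2}\bigl(\mathbb E\,e^{t|C\cap C'|}-1\bigr)\Bigr).$$
Expanding over the subsets of $C$ shows that
$$\mathbb E\,e^{t|C\cap C'|}\le\Bigl(1+\frac{me^t}{K-1}\Bigr)^m\le e^\eta .$$
Hence $\mathbb E[\chi_i(1-Y_i)^2]=O(\eta)e^{-t}$. By Cauchy–Schwarz, $\mathbb E[\chi_i|1-Y_i|]=O(\sqrt\eta)e^{-t}$.

Similarly, (10) and $e^t/K\le\eta$ give $\mathrm{Var}\,|R_t|=O(\eta)K^2e^{-2t}$. In an irregular state, $|R_t|\le(m+1)(|R_t|-Ke^{-t})$. So the expected total drop rate is at most
$$\sum_i\mathbb E[\chi_i|1-Y_i|]+(m+1)\sqrt{\mathrm{Var}\,|R_t|}=O(m\sqrt\eta)Ke^{-t}.$$
The expected number of dropped indices is thus $O(m^2K^{2/3})$. Also $\mathbb E|R_T|=mK^{2/3}$.

*Exact marginals.* By (10), index $i$ is served by the block $C\cup\{i\}$ with probability at most
$$a_i(C)\int_0^Tr(t)e^{\eta-(m+1)t}\,dt\le\frac{e^\eta a_i(C)}{\sigma V}.$$
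*Retain* each served index with probability $e^{-\eta}$. If $i$ is retained and was served by $C\cup\{i\}$, draw $S_i=S$ with probability $V\varphi_i(C,S)/a_i(C)$. Then
$$\mathbb P(i\text{ is retained},\ S_i=S)\le\frac1\sigma\sum_C\varphi_i(C,S)=\mu_i(S).\tag{11}$$
Put every index that is not retained into $F$. For such an $i$, draw $S_i$ in proportion to the difference between the two sides of (11). Then (P1) holds exactly. Property (P2) holds because of the support of $\varphi_i$.

*Download.* We have $\mathbb E|F|\le O(m^2K^{2/3})+mK^{2/3}+\eta K=O(m^2K^{2/3})$. By (10),
$$\mathbb E|\mathcal J|\le\binom K{m+1}\frac{e^\eta}{\sigma V}=\frac{e^\eta K}{\sigma(m+1)} .$$
Since $d<m$, the factor $e^\eta$ adds only $O(\eta K)$ to the download. The lemma follows from (5). ∎
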